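\documentclass[11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CG}{\mathcal{CG}}
\newcommand{\LG}{\mathcal{LG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\begin{document}

\title{\bf Monotonic values for games with unions and a one-game axiomatization of the Owen and Winter values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all values for games with coalition structure, and all values for games with level structure of arbitrary finite depth, that satisfy efficiency, anonymity, strong monotonicity and null player out. Player sets range over the finite subsets of an infinite universe. None of the four axioms prescribes a role for the unions, and additivity is not assumed. On level structures, the values satisfying them are exactly the mixtures of one kind of procedure: the players are assigned independently to successive rounds, and each round is ordered as in the Winter value. On both domains, a player who bargains over one unit with a two-member union receives between $1/3$ and $1/2$. The payoff is $1/3$ only for the Shapley value, and $1/2$ only for the Owen value, respectively the Winter value. Given the four axioms, symmetry between highly mutually dependent unions is therefore needed in just one three-player game. Moreover, every value satisfying them, except the Shapley value, exhibits Harsanyi's joint-bargaining paradox for every nontrivial union in pure bargaining.

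\bigskip
\noindent{\bf Keywords}: TU-game; coalition structure; level structure; Owen value; Winter value; strong monotonicity; Harsanyi paradox

\medskip
\noindent{\bf AMS subject classification:} 91A12, 60G09

\noindent{\bf JEL classification:} C71
\end{abstract}

\section{Introduction}

Players often come to a negotiation already organized into unions, which may themselves belong to larger unions. The first situation is modelled by a coalition structure \citep{ad} and the second by a level structure \citep{winter}. The values of \citet{owen} and \citet{winter} extend the Shapley value \citep{shapley} to these settings. Their axiomatizations, and later ones such as those of \citet{hk} and \citet{ky}, contain an axiom that tells the value how to treat unions. Typically it says that symmetric unions receive equal totals.

\citet{hsz} ask how far this requirement can be relaxed. They impose it only on highly mutually dependent unions, and compensate with an invariance axiom or a strengthened marginality axiom. They also give a variant based on differential marginality, and leave level structures as an open question. Their work suggests a more basic problem. What can a value do with unions if no axiom tells it what to do?

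For example, suppose that two manufacturers and a distributor are all needed to earn one unit, and that the manufacturers form a union. The Shapley value ignores the union and gives the distributor $1/3$. The Owen value gives her $1/2$. One would like to know which other answers are possible, and what each of them implies for larger games.

We solve this problem for values that satisfy the three axioms of \citet{young}, namely efficiency, anonymity and strong monotonicity, together with null player out \citep{dh}. We call such values \emph{admissible}. The player set is variable, and a level structure is identified with the set of its unions and may have any finite depth.

Firstly, every admissible value is linear (Theorem~\ref{t1}). This does not follow from Young's induction, because anonymity need not relate players in different unions.

Secondly, we classify the admissible values. The main result concerns level structures (Theorem~\ref{t2}). Every admissible value is a mixture of procedures that assign the players independently to rounds and order each round as in the Winter value. Thus Winter's order is derived from the axioms as the only channel through which unions can affect payoffs. The values are parametrized, without repetition, by the random subintervals of $[0,1]$ that contain a uniformly distributed point when a point is drawn uniformly from them. For coalition structures we obtain a wider class (Theorem~\ref{t3}).

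Thirdly, the distributor's payoff in the example lies in $[1/3,1/2]$, and each endpoint determines an admissible value on all games (Theorem~\ref{t4}). In particular, the four axioms and a single three-player instance of the weak symmetry axiom of \citet{hsz} characterize the Owen and Winter values. This gives a variable-population answer to their question on level structures.

Finally, \citet{harsanyi} observed that players can lose by bargaining jointly. Values designed around this paradox weight the unions by their sizes; see \citet{vp} and \citet{gv}. We show that the only admissible way to avoid it is to ignore unions altogether (Theorem~\ref{t5}).

The closest earlier classifications assume linearity. They are those of \citet{dnw} for semivalues, \citet{weber} for random order values, and \citet{haimanko} for values that are symmetric within fixed infinite types. Haimanko's values are mixtures of random arrival values, and Theorem~\ref{t3} is a relative of his theorem in which the unions are also interchangeable. Our problem is also connected with the consistent random orderings of \citet{akl}, \citet{bbj} and \citet{jt}, whose main theorems give conditions under which only the uniform ordering exists. Replacing an element by many copies is a standard device in that literature. Grouping uniform points by the components of a random open set is the construction of \citet{gnedin}.

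Section~\ref{s2} fixes the notation and the axioms. Section~\ref{s3} introduces the new values, proves the theorems and checks independence. Section~\ref{s4} concludes.

\section{Preliminaries}\label{s2}

\subsection{TU-games}

Player sets are the nonempty finite subsets of an infinite set $\mathcal U$ containing $1,2,3$. A \emph{TU-game} on $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The \emph{marginal contributions} of $i$ are
\[
\partial_iv(S)=v(S\cup\{i\})-v(S),\qquad S\subseteq N\setminus\{i\}.
\]
Player $i$ is \emph{null} if $\partial_iv=0$. Players $i$ and $j$ are \emph{mutually dependent} if $\partial_iv(S)=\partial_jv(S)=0$ for all $S\subseteq N\setminus\{i,j\}$.

For nonempty $T\subseteq N$, the \emph{unanimity game} $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_T\lambda_T(v)u_T$. We call $u_N$ the \emph{pure bargaining game}.

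A random order of $N$ defines a \emph{random order value}, which pays $i$ the expectation of $\partial_iv$ at the set of his predecessors. In $u_T$ it pays $i\in T$ the probability of being the last member of $T$. The uniform random order gives the \emph{Shapley value} $Sh$.

\subsection{Games with unions and the Owen and Winter values}

A \emph{coalition structure} on $N$ is a partition $\B$ of $N$. A \emph{level structure} is a family $\B$ of nonempty subsets of $N$ that contains $N$ and all singletons, and whose members are pairwise disjoint or nested. It is the set of all blocks in a sequence of nested partitions; repeating a block at several levels does not change it.

In both cases the members of $\B$ are called \emph{unions}. A union $B$ is \emph{nontrivial} if $1<|B|<|N|$. The restriction of $\B$ to $T$ is $\B_{|T}=\{B\cap T:B\in\B\}\setminus\{\emptyset\}$. In a level structure, the \emph{children} of a union with at least two members are the maximal unions properly contained in it. They partition it.

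Let $\CG$ and $\LG$ be the sets of all triples $(N,v,\B)$ in which $\B$ is a coalition structure and a level structure, respectively. A \emph{value} on either domain assigns a vector $\varphi(N,v,\B)\in\mathbb R^N$ to every triple. We regard $Sh$ as a value that ignores $\B$.

An order is \emph{compatible} with $\B$ if the members of each union are consecutive. The uniform random compatible order gives the \emph{Owen value} $Ow$ on $\CG$ and the \emph{Winter value} $Wi$ on $\LG$. On a level structure, this order is generated by ordering the children of each union uniformly and independently. Hence its restriction to $T$ is the uniform random order compatible with $\B_{|T}$.

The following axioms apply to both domains.

\medskip
{\em Efficiency} ({\bf E}). $\sum_{i\in N}\varphi_i(N,v,\B)=v(N)$.

{\em Anonymity} ({\bf AN}). If a bijection $\tau:N\to N'$ carries $(v,\B)$ to $(v',\B')$, then $\varphi_{\tau(i)}(N',v',\B')=\varphi_i(N,v,\B)$ for all $i\in N$.

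{\em Strong monotonicity} ({\bf SM}). If $\partial_iv\ge\partial_iw$, then $\varphi_i(N,v,\B)\ge\varphi_i(N,w,\B)$.

{\em Null player out} ({\bf NPO}). If $j$ is null in $v$, then $\varphi_i(N,v,\B)=\varphi_i(N\setminus\{j\},v,\B_{|N\setminus\{j\}})$ for all $i\ne j$.

\medskip
A value is \emph{admissible} if it satisfies these four axioms. Anonymity relabels the unions along with the players, so it only says that names are irrelevant. It allows us to use any finite set as a player set. Strong monotonicity implies \emph{marginality}: for fixed $(N,\B)$, the payoff of $i$ depends only on $\partial_iv$. The next facts are immediate.

\begin{observation}\label{ob}
(i) Under {\bf E} and {\bf NPO}, null players receive zero.

(ii) Suppose that every $(N,\B)$ is assigned a random order, and that the laws of these orders are preserved by relabelling and by restriction. Then the resulting random order value is admissible.
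\end{observation}

Two disjoint unions are \emph{highly mutually dependent} if each member of one is mutually dependent with each member of the other. The axiom {\bf MBU$^-$} of \citet{hsz} gives two such unions of a coalition structure equal totals. Let $\B^0$ be the structure on $\{1,2,3\}$ whose only nontrivial union is $\{1,2\}$, and put
\[
\theta(\varphi)=\varphi_3(\{1,2,3\},u_{\{1,2,3\}},\B^0).
\]
In this game $\{1,2\}$ and $\{3\}$ are highly mutually dependent. Under {\bf E}, the corresponding instance of {\bf MBU$^-$} is the equation $\theta(\varphi)=1/2$.

We use three standard results.
\begin{itemize}
\item An efficient value on a fixed player set that pays each player a probabilistic average of his marginal contributions is a random order value \citep{weber}.
\item If an infinite random sequence in a Borel space has the same law as each of its subsequences, then it is conditionally i.i.d.\ given a random probability measure. This is the de Finetti--Ryll-Nardzewski theorem \citep[Theorem~1.1]{kallenberg}. In particular, the averages of a bounded exchangeable sequence converge almost surely.
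\item If $H$ is a $0$--$1$ matrix whose ones are consecutive in each column, then $\{w\ge0:Hw\le\mathbf 1\}$ has integral vertices \citep[Chapter~19]{schrijver}.
\end{itemize}

\section{Axiomatizations}\label{s3}

\subsection{Some new values}

{\em Round values on $\LG$}. A \emph{calendar} is a closed set $Z\subseteq[0,1]$ containing $0$ and $1$. Its \emph{rounds} are the components of $[0,1]\setminus Z$. Let the players draw independent uniform times in $[0,1]$. Players whose times lie in the same round are ordered by an independent uniform compatible order, and all other pairs are ordered by time. Denote the resulting random order value by $W^Z$. Then $W^{\{0,1\}}=Wi$ and $W^{[0,1]}=Sh$. The calendars form a compact space $\mathcal Z$ in the Hausdorff metric.

\medskip
{\em Interval values on $\LG$}. Let $\Delta=\{(s,t):0\le s\le t\le1\}$. A probability measure $\nu$ on $\Delta$ is \emph{even} if $s+U(t-s)$ is uniform on $[0,1]$ when $(s,t)$ has law $\nu$ and $U$ is an independent uniform variable on $[0,1]$. Let $k_i(T)$ be the number of members of $T$ that precede $i$ in a uniform compatible order. With $0^0=1$, define
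\begin{equation}\label{nu}
\varphi^\nu_i(N,v,\B)=\sum_{T\ni i}\lambda_T(v)\int_\Delta\E\big[t^{k_i(T)}s^{|T|-1-k_i(T)}\big]\,d\nu(s,t).
\end{equation}

For a calendar $Z$, put $s_Z(x)=\max(Z\cap[0,x])$ and $t_Z(x)=\min(Z\cap[x,1])$. The law $\nu_Z$ of $(s_Z(x),t_Z(x))$ for uniform $x$ is even. Condition on the time $x$ of player $i$ and on the compatible order. The other players then precede $i$ independently. Those ahead of $i$ in the compatible order do so with probability $t_Z(x)$, and the rest with probability $s_Z(x)$. Hence
\begin{equation}\label{WZ}
W^Z=\varphi^{\nu_Z}.
\end{equation}

{\em Clock values on $\CG$}. A \emph{clock} is a probability measure $G$ on $[0,1]$. Let $\mathcal K$ be the set of probability distributions $\Gamma$ over clocks whose mean $\int G\,d\Gamma(G)$ is Lebesgue measure. This set is weakly compact. Given $\Gamma\in\mathcal K$, let each union independently draw a clock from $\Gamma$, and let its members draw independent times from that clock. Order the players by time and break ties uniformly. Denote the resulting value by $\psi^\Gamma$.

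Every player's time is uniform, so members of different unions almost surely do not tie. If the clock is almost surely Lebesgue measure, then $\psi^\Gamma=Sh$. If it is almost surely a point mass, then $\psi^\Gamma=Ow$.

\subsection{Linearity}

Fix $(N,\B)$ and $i\in N$, and let $A=N\setminus\{i\}$. The \emph{$m$-fold enlargement at $i$} has player set $\{i\}\cup(A\times\{1,\dots,m\})$. Let $\pi$ send $i$ to $i$ and each copy $(j,r)$ to $j$. The unions of the enlargement are the sets $\pi^{-1}(B)$ for $B\in\B$, together with the singletons in the case of $\LG$.

Choosing $i$ and one copy of each other player gives a structure isomorphic to $\B$. Any permutation of $\{1,\dots,m\}$, applied to the second coordinate, is an automorphism of the enlargement.

\begin{theorem}\label{t1}
Let $\varphi$ be an admissible value on $\CG$ or on $\LG$. For every $(N,\B)$ and $i\in N$ there is a random set $P\subseteq N\setminus\{i\}$ such that $\varphi_i(N,v,\B)=\E[\partial_iv(P)]$ for all $v$. In particular, $\varphi$ is linear.
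\end{theorem}

\begin{proof}
For $f:2^A\to\mathbb R$, let $v_f(S)=f(S\setminus\{i\})$ if $i\in S$, and $v_f(S)=0$ otherwise. Put $F(f)=\varphi_i(N,v_f,\B)$. By {\bf SM}, $F$ is nondecreasing and $\varphi_i(N,v,\B)=F(\partial_iv)$. Also $F(0)=0$.

Adding a constant $c$ to $f$ leaves the other players' marginal contributions unchanged. So {\bf E} gives $F(f+c)=F(f)+c$. Hence $F$ is $1$-Lipschitz in the maximum norm $\|\cdot\|$. It suffices to prove that $F$ is additive. It is then a positive linear functional with $F(1)=1$, that is, an expectation.

Call $g$ and $h$ \emph{disjoint} if there are disjoint sets $A_1,A_2$ with $g(S)=g(S\cap A_1)$ and $h(S)=h(S\cap A_2)$ for all $S$. In that case every $j\ne i$ is null in $v_g$ or in $v_h$. By marginality, the alternating sum of $j$'s payoffs in $v_{f+g+h},v_{f+g},v_{f+h},v_f$ vanishes. By {\bf E}, so does that of $i$:
\begin{equation}\label{mod}
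F(f+g+h)-F(f+g)-F(f+h)+F(f)=0\quad\text{for all $f$ and all disjoint $g,h$}.
\end{equation}

Let $F^*$ be the corresponding functional for the $2m$-fold enlargement at $i$. It has all the properties above. For $f:2^A\to\mathbb R$, write $f^{[r]}(S)=f(\{j:(j,r)\in S\})$. By {\bf NPO} and {\bf AN}, $F^*(f^{[r]})=F(f)$, and $F^*$ is invariant under permutations of the $2m$ copies.

For $\varepsilon>0$, put $J(z)=\E F^*(z+\varepsilon\xi)$, where $\xi$ has independent standard normal coordinates. Then $J$ is smooth, nondecreasing and invariant under permutations of the copies. It satisfies $J(z+c)=J(z)+c$ and \eqref{mod}. Its derivative at $z$ is therefore the expectation under a probability measure on coalitions, which we denote by $E_z$. Differentiating \eqref{mod} gives
\begin{align}
E_{z+g}[h]&=E_z[h]&&\text{if $g,h$ are disjoint},\label{d1}\\
E_{g+g'}[h]&=E_g[h]+E_{g'}[h]-E_0[h]&&\text{if $g,g'$ are disjoint and $h$ is arbitrary}.\label{d2}
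\end{align}

Fix $y:2^A\to\mathbb R$ and define
\[
\alpha(f)=E_{f^{[1]}}[y^{[1]}],\qquad
\kappa(f)=E_{f^{[1]}}[y^{[1]}y^{[2]}]-\tfrac12E_0[y^{[1]}y^{[2]}].
\]
Take any $a,b:2^A\to\mathbb R$. Let $f_r=a$ for $r\le m$ and $f_r=b$ for $r>m$, and put $z=\sum_{r=1}^{2m}f_r^{[r]}$. By \eqref{d1}, \eqref{d2} and invariance,
\[
E_z[y^{[r]}]=\alpha(f_r),\qquad E_z[y^{[r]}y^{[r']}]=\kappa(f_r)+\kappa(f_{r'})\quad(r\ne r').
\]
For $r\le m$ let $V_r=y^{[r]}-y^{[m+r]}$. Then $E_z[V_r]=\alpha(a)-\alpha(b)$, and for $r\ne r'$,
\[
E_z[V_rV_{r'}]=2\kappa(a)-2\big(\kappa(a)+\kappa(b)\big)+2\kappa(b)=0.
\]
Consequently
\[
m^2\big(\alpha(a)-\alpha(b)\big)^2\le E_z\Big[\Big(\sum_{r\le m}V_r\Big)^2\Big]\le4m\|y\|^2.
\]
Apply this with $a=f+uy$ and $b=uy$, and integrate over $u\in[0,1]$:
\[
\big|J(f^{[1]}+y^{[1]})-J(f^{[1]})-J(y^{[1]})+J(0)\big|\le2\|y\|/\sqrt m.
\]
Letting $\varepsilon\to0$ gives $|F(f+y)-F(f)-F(y)|\le2\|y\|/\sqrt m$. Since $m$ is arbitrary, $F$ is additive.
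\end{proof}

For an admissible $\varphi$, write $q_i(\B)=\varphi_i(N,u_N,\B)$. By Theorem~\ref{t1} and {\bf NPO},
\begin{equation}\label{q}
\varphi_i(N,v,\B)=\sum_{T\ni i}\lambda_T(v)\,q_i(\B_{|T}),\qquad
\Pr(S\subseteq P)=q_i(\B_{|S\cup\{i\}}).
\end{equation}
The first identity shows that $q$ determines $\varphi$. The second determines the law of $P$. This law is therefore preserved by relabelling and by restriction to sets containing $i$.

\subsection{The admissible values}

\begin{theorem}\label{t2}
For a value $\varphi$ on $\LG$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\varphi$ satisfies {\bf E}, {\bf AN}, {\bf SM} and {\bf NPO}.
\item[(b)] $\varphi=\varphi^\nu$ for an even probability measure $\nu$ on $\Delta$.
\item[(c)] $\varphi=\int W^Z\,dQ(Z)$ for a probability measure $Q$ on $\mathcal Z$.
\end{enumerate}
The measure $\nu$ in (b) is unique.
\end{theorem}

We prepare the proof with four lemmas. In the first three, $\varphi$ is an admissible value on $\LG$.

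Let $\{i\}=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_h=N$ be the unions containing $i$. The children of $C_r$ other than $C_{r-1}$ are the \emph{branches} of $i$ at height $r$. All branches together partition $N\setminus\{i\}$. Let $\bc_r$ be the multiset of the sizes of the branches at height $r$. We call $(\bc_1,\dots,\bc_h)$ the \emph{profile} of $i$. Every finite sequence of nonempty finite multisets of positive integers is a profile.

\begin{lemma}\label{l1}
The number $q_i(\B)$ depends only on the profile of $i$.
\end{lemma}

\begin{proof}
Let $P$ be the random set of Theorem~\ref{t1} for $i$ in the $m$-fold enlargement, and let $Y_j$ be the fraction of the copies of $j$ that belong to $P$. By \eqref{q},
\[
q_i(\B)=\E\prod_{j\ne i}Y_j.
\]

Each copy belongs to $P$ with probability $1/2$, by {\bf E} and {\bf AN} for two players. Let $D$ be a branch. Any two distinct elements of $\pi^{-1}(D)$, together with $i$, induce a copy of $\B^0$ with $i$ as player $3$. So both belong to $P$ with probability $\theta=\theta(\varphi)\ge0$. For distinct $j,k\in D$ it follows that
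\[
\E(Y_j-Y_k)^2=2\Big(\frac1{2m}+\frac{m-1}m\theta\Big)-2\theta\le\frac1m.
\]
Choose one player $j_D$ in each branch $D$. Since all $Y_j$ lie in $[0,1]$,
\[
\Big|q_i(\B)-\E\prod_DY_{j_D}^{|D|}\Big|\le\frac{|N|}{\sqrt m}.
\]

Let $\B^\flat$ consist of the unions containing $i$, the branches of $i$, and the singletons. Choosing $i$ and $|D|$ distinct copies of $j_D$ for every $D$ gives a copy of $\B^\flat$. When the last product is expanded, all but a fraction $O(1/m)$ of the terms involve distinct copies. Its expectation is therefore $q_i(\B^\flat)+O(1/m)$. Hence $q_i(\B)=q_i(\B^\flat)$, and the profile determines $(\B^\flat,i)$ up to isomorphism.
\end{proof}

\begin{lemma}\label{l2}
There are $[0,1]$-valued random variables $a(\bc)$, indexed by the nonempty finite multisets of positive integers, such that
\begin{equation}\label{prod}
q_i(\B)=\E\prod_{r=1}^ha(\bc_r)\quad\text{whenever $i$ has profile $(\bc_1,\dots,\bc_h)$}.
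\end{equation}
For each outcome, $a(\{1\}),a(\{2\}),\dots$ are the moments of a probability measure $\rho$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\mathbb N=\{1,2,\dots\}$. On $\{i\}\cup\mathbb N^3$ consider the singletons and the sets
\[
B_{rk}=\{(r,k,l):l\in\mathbb N\},\qquad C_r=\{i\}\cup\bigcup_{r'\le r}\bigcup_kB_{r'k}.
\]
They induce a level structure on every finite set containing $i$. By \eqref{q} and Kolmogorov's extension theorem, the corresponding random sets are restrictions of one random subset of $\mathbb N^3$. Let $X_{rkl}$ be its indicators.

Permuting the points of one $B_{rk}$ preserves the induced structures. So does the map $(r,k,l)\mapsto(g(r),k,l)$ for strictly increasing $g$. Both operations therefore preserve the law of $X$.

By the first invariance, $d_{rk}=\lim_m m^{-1}\sum_{l\le m}X_{rkl}$ exists almost surely. By the second, the sequence $d_r=(d_{rk})_k\in[0,1]^{\mathbb N}$ has the same law as each of its subsequences. So it is conditionally i.i.d., with a random common law $\Theta$. List each multiset in nonincreasing order as $\bc=\{c_1,\dots,c_p\}$, and set
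\[
a(\bc)=\int\prod_{k=1}^px_k^{c_k}\,d\Theta(x).
\]
The moment assertion holds with $\rho$ the first marginal of $\Theta$.

Now write $\bc_r=\{c_{r1},c_{r2},\dots\}$. If we choose $c_{rk}$ distinct points of each $B_{rk}$ with $r\le h$, then $i$ has profile $(\bc_1,\dots,\bc_h)$ in the induced structure. By Lemma~\ref{l1} and \eqref{q}, all the chosen indicators equal one with probability $q_i(\B)$. Expanding products of averages as before and passing to the limit gives $q_i(\B)=\E\prod_{r,k}d_{rk}^{c_{rk}}$. Conditioning on $\Theta$ yields \eqref{prod}.
\end{proof}

For $(s,t)\in\Delta$ define
\[
a_{s,t}(\bc)=\int_0^1\prod_{c\in\bc}\big(ut^c+(1-u)s^c\big)\,du,\qquad
H_n(s,t)=\sum_{k=0}^{n-1}t^ks^{n-1-k}.
\]
Generate a uniform compatible order by giving the children of each union independent uniform labels. Given the label $u$ of $C_{r-1}$, the branches at height $r$ precede $i$ independently, each with probability $u$. Different heights are independent. Hence, with $n=|N|$,
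\begin{equation}\label{model}
\E\big[t^{k_i(N)}s^{n-1-k_i(N)}\big]=\prod_{r=1}^ha_{s,t}(\bc_r).
\end{equation}
In every order the numbers $k_i(N)$, $i\in N$, are $0,\dots,n-1$. So the sum of \eqref{model} over $i$ is $H_n(s,t)$.

The next lemma is the central step. It shows that efficiency leaves only two free parameters in the infinite family $a(\bc)$.

\begin{lemma}\label{l3}
There is a random point $(s,t)\in\Delta$ such that, almost surely, $a(\bc)=a_{s,t}(\bc)$ for all $\bc$.
\end{lemma}

\begin{proof}
{\bf Step 1.} For a level structure $\B$ on $N$, define the random variable
\[
L(\B)=\sum_{i\in N}\prod_ra(\bc_r^i),
\]
where $(\bc^i_r)_r$ is the profile of $i$. We claim that $L(\B)=L(\B')$ almost surely for any two level structures on $N$.

Take multisets $\bd_1,\dots,\bd_p$, with $p\ge0$. Starting from $N_0=N$, form $N_r$ by adding to $N_{r-1}$ new disjoint groups whose sizes are listed in $\bd_r$. Extend $\B$ by declaring the groups, the sets $N_r$ and the new singletons to be unions. Extend $\B'$ in the same way.

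Each new player has the same profile in both extensions, and thus the same payoff in the pure bargaining game. By {\bf E}, the total payoff of $N$ is also the same. The profile of a member of $N$ is his old profile followed by $\bd_1,\dots,\bd_p$. So \eqref{prod} gives
\[
\E\big[(L(\B)-L(\B'))\,a(\bd_1)\cdots a(\bd_p)\big]=0.
\]
The difference $L(\B)-L(\B')$ is itself a linear combination of such products. Therefore $\E(L(\B)-L(\B'))^2=0$, which proves the claim.

There are countably many structures up to isomorphism. We may thus fix an outcome at which $L(\B)=L_{|N|}$ for all $\B$, with $L_1=1$. Consider a structure in which $N$ has $k\ge2$ children, of sizes $n_1,\dots,n_k$. Grouping the players by child gives
\begin{equation}\label{rec}
L_{n_1+\dots+n_k}=\sum_{p=1}^kL_{n_p}\,a(\{n_r:r\ne p\}).
\end{equation}
By \eqref{model}, the same identities hold with $H_n(s,t)$ and $a_{s,t}$ in place of $L_n$ and $a$, for every $(s,t)\in\Delta$.

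{\bf Step 2.} On polynomials in $x$, define linear functionals by $M(f)=\int f\,d\rho$, $\Lambda(1)=0$ and $\Lambda(x^n)=L_n$. The case $k=2$ of \eqref{rec} gives the sine addition law
\[
\Lambda(fg)=\Lambda(f)M(g)+M(f)\Lambda(g).
\]
Let $\mu$ and $\sigma^2$ be the mean and variance of $\rho$, with $\sigma\ge0$, and put $y=x-\mu$. Since $\Lambda(y)=1$ and $M(y)=0$, we have $\Lambda(yg)=M(g)$ for all $g$. In particular $\Lambda(y^2)=0$. Hence
\[
M(y^2g)=\Lambda(y^2\cdot yg)=\sigma^2\Lambda(yg)=\sigma^2M(g).
\]
Taking $g=y^2-\sigma^2$ gives $M((y^2-\sigma^2)^2)=0$. So $\rho$ is supported on $s=\mu-\sigma$ and $t=\mu+\sigma$. Its mean is $\mu$, so $\rho=\frac12(\delta_s+\delta_t)$ and $(s,t)\in\Delta$. Thus $a(\{c\})=a_{s,t}(\{c\})$ for all $c$. Applying \eqref{rec} to the sizes $(n,1)$ now gives $L_n=H_n(s,t)$ by induction on $n$.

{\bf Step 3.} Put $e=a-a_{s,t}$. Subtracting the two versions of \eqref{rec} gives
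\[
\sum_{p=1}^kL_{n_p}\,e(\{n_r:r\ne p\})=0.
\]
We prove $e(\bc)=0$ by induction on the number of entries of $\bc$ greater than $1$. Apply the last identity to the entries of $\bc$ together with one more entry $1$. Each term with $n_p=1$ equals $e(\bc)$, and there is at least one such term. Each other term involves a multiset with fewer entries greater than $1$, and so vanishes. Hence $e(\bc)=0$.
\end{proof}

\begin{lemma}\label{l4}
Every even measure has the form $\int\nu_Z\,dQ(Z)$ for a probability measure $Q$ on $\mathcal Z$.
\end{lemma}

\begin{proof}
If $Z_m\to Z$, then $(s_{Z_m}(x),t_{Z_m}(x))\to(s_Z(x),t_Z(x))$ for all $x$ except possibly $0$, $1$ and the countably many endpoints of rounds of $Z$. So $Z\mapsto\nu_Z$ is weakly continuous, and the set of mixtures is weakly compact. It suffices to approximate an even $\nu$ by mixtures.

For $(s,t)\in\Delta$ put $s_m=\lceil ms\rceil/m$ and $t_m=\lfloor mt\rfloor/m$. For each nonempty open interval $I\subseteq(0,1)$ with endpoints in $m^{-1}\mathbb Z$, let
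\[
w_I=\int_{\{s_m<t_m,\ (s_m,t_m)=I\}}\frac{d\nu(s,t)}{t-s}.
\]
Since $\nu$ is even, for almost every $x$,
\[
\sum_{I\ni x}w_I\le\int_{\{s<x<t\}}\frac{d\nu(s,t)}{t-s}\le1.
\]
So the intervals covering any one grid cell have total weight at most one. By the integrality result of Section~\ref{s2}, $w$ is a convex combination of indicators of families of disjoint intervals. Hence there is a random calendar in which each $I$ is a round with probability $w_I$, and there are no other rounds. Let $\nu_m$ be the associated mixture.

For continuous $g$ on $\Delta$, let $\hat g(s,t)=g(s,t)-\int_0^1g(x_u,x_u)\,du$, where $x_u=s+u(t-s)$. This function is continuous and vanishes when $s=t$. Both $\nu_m$ and $\nu$ are even, so
\[
\int g\,d\nu_m-\int g\,d\nu
=\int_{\{s_m<t_m\}}\hat g(s_m,t_m)\frac{t_m-s_m}{t-s}\,d\nu-\int\hat g\,d\nu.
\]
This tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
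{\em Existence}. Observation~\ref{ob}(ii) shows that (c) implies (a). Lemma~\ref{l4} and \eqref{WZ} show that (b) implies (c).

{\em Representation}. Assume (a), and let $\nu$ be the law of the point $(s,t)$ in Lemma~\ref{l3}. Equations \eqref{q}, \eqref{prod} and \eqref{model} give $\varphi=\varphi^\nu$. By {\bf E}, for every $n\ge1$,
\begin{equation}\label{eff}
1=\int H_n\,d\nu=n\int\!\!\int_0^1\big(s+u(t-s)\big)^{n-1}\,du\,d\nu.
\end{equation}
Thus $s+U(t-s)$ has the moments of the uniform distribution on $[0,1]$, and $\nu$ is even.

{\em Uniqueness}. By \eqref{model}, the profiles made of the multisets $\{1\}$ and $\{2\}$ give all joint moments of $(s+t)/2$ and $(s^2+t^2)/2$ under $\nu$. These moments determine the law of this bounded pair, and the pair determines $(s,t)\in\Delta$.
\end{proof}

We now turn to coalition structures.

\begin{theorem}\label{t3}
A value $\varphi$ on $\CG$ satisfies {\bf E}, {\bf AN}, {\bf SM} and {\bf NPO} if and only if $\varphi=\int\psi^\Gamma\,dQ(\Gamma)$ for a probability measure $Q$ on $\mathcal K$.
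\end{theorem}

\begin{proof}
{\em Existence} follows from Observation~\ref{ob}(ii).

{\em Representation}. Let $\varphi$ be admissible. Consider the player set $\{1,\dots,m\}^2$, with its rows as unions. By Theorem~\ref{t1} and Weber's theorem, $\varphi$ is given on this structure by a random order $\tau$.

For each realization of $\tau$, assign the interval $((k-1)/m^2,k/m^2)$ to the player of rank $k$. Let $G_r$ be the uniform measure on the $m$ intervals of row $r$. Let $\Gamma_\tau$ be the law of $G_r$ for a uniformly chosen row $r$. Then $\Gamma_\tau\in\mathcal K$. Let $Q_m$ be the law of $\Gamma_\tau$.

Fix $(N,\B)$. The procedure defining $\psi^{\Gamma_\tau}$ can be run as follows. Each union picks a uniform row, each member picks a uniform cell of that row, and each draws a uniform time in the interval of his cell. The choices of rows and cells do not depend on $\tau$.

With probability at least $1-|N|^2/m$, distinct unions pick distinct rows and distinct players pick distinct cells. The chosen cells then form a copy of $(N,\B)$ and arrive in the order $\tau$. By {\bf NPO} and {\bf AN}, player $i$ is then last with probability $q_i(\B)$. Therefore
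\[
\Big|q_i(\B)-\int\psi_i^\Gamma(N,u_N,\B)\,dQ_m(\Gamma)\Big|\le|N|^2/m.
\]

If $i\in B\in\B$, the integrand is $1/|B|$ times the probability that the latest time belongs to $B$. It is continuous in $\Gamma$, because the joint law of the times is weakly continuous in $\Gamma$ and ties between unions have probability zero. Let $Q$ be a weak limit point of $(Q_m)$. Then $\varphi$ and $\int\psi^\Gamma dQ$ agree on all pure bargaining games, and \eqref{q} completes the proof.
\end{proof}

\begin{remark}
Some admissible values on $\CG$ have no admissible extension to $\LG$. Here a partition is viewed as a level structure by adding $N$ and the singletons.

Let $q(\bc)$ be the pure bargaining payoff of a singleton union facing unions of sizes $\bc$. Direct integration gives $a_{s,t}(\{3\})-3a_{s,t}(\{2,1\})+2a_{s,t}(\{1,1,1\})=0$. By Theorem~\ref{t2}, every admissible value on $\LG$ thus satisfies
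\[
q(\{3\})-3q(\{2,1\})+2q(\{1,1,1\})=0.
\]
For $\psi^\Gamma$, the left side is the integral over $x\in[0,1]$ of the third central moment of $G([0,x])$. This equals $1/54$ if $G$ is uniform on $[0,1/3]$ with probability $1/3$ and uniform on $[1/3,1]$ otherwise.
\end{remark}

\subsection{The Owen, Winter and Shapley values}

\begin{theorem}\label{t4}
Let $\varphi$ be a value on $\CG$, respectively on $\LG$, that satisfies {\bf E}, {\bf AN}, {\bf SM} and {\bf NPO}. Then $1/3\le\theta(\varphi)\le1/2$. Moreover:
\begin{enumerate}
\item[(i)] $\theta(\varphi)=1/2$ if and only if $\varphi=Ow$, respectively $\varphi=Wi$;
\item[(ii)] $\theta(\varphi)=1/3$ if and only if $\varphi=Sh$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Existence}. The three values are admissible and give the stated payoffs.

{\em Bounds and uniqueness}. We treat the two domains separately.

{\bf Case 1.} On $\LG$, write $\varphi=\varphi^\nu$. Player $3$ has profile $(\{2\})$, and \eqref{eff} gives $\int(s^2+st+t^2)\,d\nu=1$. Hence
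\[
\theta(\varphi)=\int\frac{s^2+t^2}2\,d\nu=\frac13+\frac16\int(t-s)^2\,d\nu.
\]
This proves the bounds. The upper bound is attained only if $(s,t)=(0,1)$ almost surely, and then $\varphi=Wi$. The lower bound is attained only if $s=t$ almost surely. Evenness then makes $s$ uniform, and \eqref{nu} gives $\varphi=Sh$.

{\bf Case 2.} On $\CG$, the time of player $3$ is uniform and independent of the other two times. So
\[
\theta(\psi^\Gamma)=\int_0^1\!\!\int G([0,x])^2\,d\Gamma(G)\,dx.
\]
The variable $G([0,x])$ lies in $[0,1]$ and has mean $x$. Its second moment is therefore between $x^2$ and $x$, which gives the bounds.

Equality at $1/2$ forces, for $\Gamma$-almost every $G$, that $G([0,x])\in\{0,1\}$ for almost every $x$. Then $G$ is a point mass and $\psi^\Gamma=Ow$. Equality at $1/3$ likewise forces $G$ to be Lebesgue measure, and then $\psi^\Gamma=Sh$. A mixture attains a bound only if almost all its components do. Theorem~\ref{t3} finishes the proof.
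\end{proof}

To \emph{dissolve} a nontrivial union means to replace it by its singletons in a coalition structure, or to delete it from a level structure.

\begin{theorem}\label{t5}
Let $\varphi\ne Sh$ be a value on $\CG$ or on $\LG$ that satisfies {\bf E}, {\bf AN}, {\bf SM} and {\bf NPO}. For every $(N,\B)$ and every nontrivial $B\in\B$, dissolving $B$ strictly increases the total payoff of its members in $u_N$.
\end{theorem}

\begin{proof}
Under a random order value, this total is the probability that the last player belongs to $B$. By Theorems~\ref{t2} and~\ref{t3}, it suffices to prove a strict increase for $W^Z$ with $Z\ne[0,1]$, and for $\psi^\Gamma$ with $\Gamma$ not concentrated on Lebesgue measure. The remaining components of the mixture equal $Sh$, and they do not have full weight.

{\bf Case 1.} Consider $W^Z$ and condition on the times. Let $R$ be the set of players in the same round as the latest player, or that player alone if his time is in $Z$. The last player to arrive is found by descending from $N$ and choosing, at each step, a uniform child among those that meet $R$.

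Let $C$ be the union of which $B$ is a child. Dissolving $B$ does not change the probability of reaching $C$. Suppose that $k$ children of $B$ meet $R$, and that $l$ children of $C$ other than $B$ meet $R$. If $k=0$, nothing changes. Otherwise the conditional probability of ending in $B$ changes from $1/(1+l)$ to $k/(k+l)$. This is never a decrease. It is a strict increase when $R=N$, since then $k\ge2$ and $l\ge1$. The event $R=N$ has positive probability, because $Z$ has a round.

{\bf Case 2.} Consider $\psi^\Gamma$. Put $c=|B|$, and let $Y$ be the latest time outside $B$. The gain from dissolving $B$ is $\E[g(Y)]$, where
\[
g(x)=\int G([0,x])^c\,d\Gamma(G)-x^c.
\]
By Jensen's inequality $g\ge0$. Since $c\ge2$ and $\Gamma$ is not concentrated on Lebesgue measure, $g>0$ on a set of positive measure. So $g(x_j)>0$ with positive probability, where $x_j$ is the time of a fixed player $j\notin B$.

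Condition on $x_j$ and on the clock $G$ of $j$'s union. Almost surely $x_j>0$ and $G([0,x_j])>0$. Thus all members of $j$'s union have times at most $x_j$ with positive probability. Independently, each other union $B'$ has all its times at most $x_j$ with probability at least $x_j^{|B'|}$. Hence $Y=x_j$ with positive conditional probability, and $\E[g(Y)]>0$.
\end{proof}

\subsection{The logical independence of the axioms}

\begin{remark}
On each domain, the four axioms and the condition $\theta(\varphi)=1/2$ are logically independent. Each value below satisfies all five requirements except the one named. On $\CG$, read $Ow$ for $Wi$.
\begin{itemize}
\item The value $\frac32Sh$ violates {\bf E}.
\item Divide each dividend $\lambda_T(v)$ among the members of $T$ in proportion to weights, where player $3$ has weight $2$ and all others have weight $1$. This weighted Shapley value violates {\bf AN}.
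\item The value equal to $Wi$ when $|N|\le3$, and to $Sh$ otherwise, violates {\bf NPO}.
\item Divide $\lambda_T(v)$ as $Wi$ does when $|T|\le3$, and equally otherwise. This value differs from $Wi$, so by Theorem~\ref{t4} it violates {\bf SM}.
\item The Shapley value violates $\theta(\varphi)=1/2$.
\end{itemize}
The first four examples also show that no axiom can be dropped from Theorems~\ref{t2} and~\ref{t3}. The fourth is linear and satisfies marginality. So {\bf SM} cannot be weakened to marginality in these characterizations, even if additivity is added.
\end{remark}

\section{Conclusions}\label{s4}

We have described all efficient, anonymous and strongly monotonic values with the null player out property, for coalition structures and for level structures. On level structures, the only freedom is the length and timing of the rounds within which Winter's order applies. On both domains, one three-player game identifies the two extreme values, and any sensitivity to unions entails the joint-bargaining paradox.

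The proofs add arbitrarily many players, so they do not replace fixed-population results such as the first two theorems of \citet{hsz}. The proof of Theorem~\ref{t2} also adds levels, and Remark~1 shows that its description fails for coalition structures alone. We do not determine the admissible values on level structures of a given bounded depth between these two cases.

\begin{thebibliography}{99}\small

\bibitem[Angel et al.(2014)]{akl} Angel, O., Kechris, A.S., Lyons, R. (2014). Random orderings and unique ergodicity of automorphism groups. \emph{Journal of the European Mathematical Society} 16, 2059--2095.

\bibitem[Aumann and Dr\`eze(1974)]{ad} Aumann, R.J., Dr\`eze, J.H. (1974). Cooperative games with coalition structures. \emph{International Journal of Game Theory} 3, 217--237.

\bibitem[Balister et al.(2015)]{bbj} Balister, P., Bollob\'as, B., Janson, S. (2015). Consistent random vertex-orderings of graphs. arXiv:1506.03343.

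\bibitem[Derks and Haller(1999)]{dh} Derks, J.J.M., Haller, H.H. (1999). Null players out? Linear values for games with variable supports. \emph{International Game Theory Review} 1, 301--314.

\bibitem[Dubey et al.(1981)]{dnw} Dubey, P., Neyman, A., Weber, R.J. (1981). Value theory without efficiency. \emph{Mathematics of Operations Research} 6, 122--128.

\bibitem[Gnedin(1997)]{gnedin} Gnedin, A.V. (1997). The representation of composition structures. \emph{Annals of Probability} 25, 1437--1450.

\bibitem[G\'omez-R\'ua and Vidal-Puga(2010)]{gv} G\'omez-R\'ua, M., Vidal-Puga, J. (2010). The axiomatic approach to three values in games with coalition structure. \emph{European Journal of Operational Research} 207, 795--806.

\bibitem[Haimanko(2000)]{haimanko} Haimanko, O. (2000). Value theory without symmetry. \emph{International Journal of Game Theory} 29, 451--468.

\bibitem[Harsanyi(1977)]{harsanyi} Harsanyi, J.C. (1977). \emph{Rational Behavior and Bargaining Equilibrium in Games and Social Situations}. Cambridge University Press.

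\bibitem[Hart and Kurz(1983)]{hk} Hart, S., Kurz, M. (1983). Endogenous formation of coalitions. \emph{Econometrica} 51, 1047--1064.

\bibitem[He et al.(2025)]{hsz} He, S., Shan, E., Zhou, H. (2025). Highly mutually dependent unions and new axiomatizations of the Owen value. arXiv:2504.14230.

\bibitem[Jahel and Tsankov(2020)]{jt} Jahel, C., Tsankov, T. (2020). Invariant measures on products and on the space of linear orders. arXiv:2007.00281.

\bibitem[Kallenberg(2005)]{kallenberg} Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

\bibitem[Khmelnitskaya and Yanovskaya(2007)]{ky} Khmelnitskaya, A.B., Yanovskaya, E.B. (2007). Owen coalitional value without additivity axiom. \emph{Mathematical Methods of Operations Research} 66, 255--261.

\bibitem[Owen(1977)]{owen} Owen, G. (1977). Values of games with a priori unions. In Henn, R., Moeschlin, O. (eds.), \emph{Mathematical Economics and Game Theory}, Springer, 76--88.

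\bibitem[Schrijver(1986)]{schrijver} Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Shapley(1953)]{shapley} Shapley, L.S. (1953). A value for $n$-person games. In Kuhn, H.W., Tucker, A.W. (eds.), \emph{Contributions to the Theory of Games II}, Princeton University Press, 307--317.

\bibitem[Vidal-Puga(2012)]{vp} Vidal-Puga, J. (2012). The Harsanyi paradox and the ``right to talk'' in bargaining among coalitions. \emph{Mathematical Social Sciences} 64, 214--224.

\bibitem[Weber(1988)]{weber} Weber, R.J. (1988). Probabilistic values for games. In Roth, A.E. (ed.), \emph{The Shapley Value}, Cambridge University Press, 101--119.

\bibitem[Winter(1989)]{winter} Winter, E. (1989). A value for cooperative games with levels structure of cooperation. \emph{International Journal of Game Theory} 18, 227--240.

\bibitem[Young(1985)]{young} Young, H.P. (1985). Monotonic solutions of cooperative games. \emph{International Journal of Game Theory} 14, 65--72.

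\end{thebibliography}
\end{document}
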